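# SPARSE-GRID DIFFUSION MODELS ATTAIN THE EXACT MINIMAX TOTAL-VARIATION AND WASSERSTEIN RATES AT EVERY MIXED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model estimates a distribution by solving one regression problem per noise level. For densities of mixed smoothness $s$ on the $d$-dimensional torus, sparse-grid regression was recently shown to give the minimax total-variation rate up to a factor $\sqrt{\log n}$. That result needs a regularity hypothesis on the score when $s\le1/2$, and it leaves the Wasserstein rate of the sampler open. We remove the hypothesis and the extra logarithm, and we close the Wasserstein gap. For every $s>0$ and $d\ge1$, one sampler trained by least-squares denoising score matching is minimax up to constants in Kullback–Leibler divergence, total variation and $W_1$ simultaneously. Its sparse grid follows the noise level, and for $s\le1/2$ its features are divided by a pilot weight. We also show that the earlier hypothesis, even in its weaker form, fails on the full class whenever $s<1/2$ and $d\ge2$.

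## 1 INTRODUCTION

Score-based diffusion models (Song et al., 2021) are nearly minimax over isotropic smoothness classes (Oko et al., 2023), where the rate deteriorates with the dimension. Anonymous (2026), cited below as [A], showed that dominating mixed smoothness removes the dimension from the total-variation (TV) exponent. The two relevant rates are

$$
r_n=n^{-\frac{s}{2s+1}}(\log n)^{\frac{s(d-1)}{2s+1}},\qquad
\omega_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-\frac{s+1/d}{2s+1}},&d\ge3.\end{cases}
$$

Theorem 3 and Proposition J.3 of [A] bound both the TV risk and the $W_1$ risk of a sparse-grid diffusion sampler by $r_n\sqrt{\log n}$. They assume a score-regularity condition, which is verified on the whole class only for $s>1/2$ or, in a weaker form, for $d=1$. The polynomially faster rate $\omega_n$ is reached there by a sampler only for $d\ge3$ and $s>2/d$, up to logarithms and under three unverified assumptions ([A], Corollary 2).

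Two differently tuned series estimators of the density attain $r_n$ and $\omega_n$ ([A], Proposition N.5 and Theorem 4). The question is whether a sampler whose drift is *fitted by score matching* can do so. We prove that a single such sampler attains both rates on the whole class.

**Positioning.** The closest guarantees for diffusion samplers are as follows.

| Reference | Class | TV | $W_1$ |
|---|---|---|---|
| Oko et al. (2023) | isotropic Besov | optimal up to logarithms | nearly optimal exponent |
| Dou et al. (2024) | isotropic Hölder | exact rate | |
| Stéphanovitch et al. (2025) | isotropic, shape-constrained | | optimal up to logarithms |
| Miyatake (2026) | isotropic, torus | exact rate, via KL | |
| [A] | mixed, score condition | $r_n\sqrt{\log n}$ | $r_n\sqrt{\log n}$ |
| **This paper** | **mixed, all $s>0$** | $r_n$ **(exact)** | $\omega_n$ **(exact)** |

Several ingredients have precedents. Varying the model size with the noise level is due to Oko et al. (2023). Division by a truncated density estimate appears in the kernel estimators of Zhang et al. (2024) and Dou et al. (2024). Miyatake (2026) avoids logarithms in Fourier score matching by averaging the loss over the noise, whereas we keep one noise draw and vary the frequencies. Index sets that combine mixed and isotropic weights go back to Griebel & Knapek (2000).

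### 1.1 Contributions

- **Exact rates with no score hypothesis** (Theorem 3). The sampler has KL risk $O(r_n^2)$, TV risk $O(r_n)$ and $W_1$ risk $O(\omega_n)$. For $s=1$ and $d=3$, the $W_1$ exponent improves from $1/3$ to the optimal $4/9$. Corollary 2 covers an Euler scheme and unknown $s$.
- **A logarithm-free Wasserstein reduction** (Theorem 2). It needs no Lipschitz bound on the learned score. It controls, for all $s$, the nonlinear remainder responsible for the restriction $s>2/d$ in [A].
- **Failure of fixed linear score spaces** (Theorem 4). For $s<1/2$ and $d\ge2$, no data-independent linear space approximates the scores at the sparse-grid rate. In this range, this answers the question in Remark N.6(2) of [A] negatively.

## 2 MODEL AND PRELIMINARIES

### 2.1 Setup and notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_k(x)=e^{2\pi ik\cdot x}$ and $f[k]=\int f\bar e_k$. Put

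$$\rho(k)=\prod_{r=1}^d\max(1,|k_r|),\qquad \|a\|_{(s)}^2=\sum_{k\in\mathbb Z^d}\rho(k)^{2s}|a_k|^2 .$$

Fix $s>0$, $R>1$ and $0<\underline p<1<\overline p$. The class $\mathcal B^s$ consists of the densities with $\underline p\le p_0\le\overline p$ and $\|p_0[\cdot]\|_{(s)}\le R$. This Fourier norm is equivalent to the wavelet norm of $B^{s,\mathrm{mix}}_{2,2}$ used in [A] (Dung et al., 2018). Our results hold for every $R>1$, so they apply to either definition.

We observe $2n$ independent points from $p_0$; the factor two does not affect rates. Constants depend only on $(s,d,R,\underline p,\overline p)$, and $n$ is sufficiently large.

### 2.2 Hyperbolic crosses and heat flow

We use the classical count (Dung et al., 2018)

$$\#\{k:\rho(k)\le x\}\lesssim x(1+\log x)^{d-1},\qquad x\ge1,\tag{1}$$

and the inequalities $|k|/\sqrt d\le\rho(k)\le|k|^d$ for $k\neq0$.

Let $P_tf=\mathbb Ef(\cdot+\sqrt tZ)$ with $Z\sim\mathcal N(0,I_d)$. Its Fourier multiplier is $e^{-2\pi^2t|k|^2}$. Write $p_t=P_tp_0$ and $\boldsymbol s_t=\nabla\log p_t$. Gaussian differentiation and Fourier series give, for multi-indices $\alpha\ne0$,

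$$\|\partial^\alpha P_tf\|_\infty\lesssim t^{-|\alpha|/2}e^{-t}\|f\|_\infty,\qquad \|\nabla P_tf\|_2\lesssim t^{-1/2}e^{-t}\|P_{t/2}f\|_2.\tag{2}$$

Since $\underline p\le p_t\le\overline p$, with $C_0=\sqrt d\,\overline p/\underline p$ we have

$$|\boldsymbol s_t|\le C_0t^{-1/2},\qquad \|\boldsymbol s_t\|_\infty+\sqrt t\,\|\nabla\boldsymbol s_t\|_\infty\lesssim t^{-1/2}e^{-t}.\tag{3}$$

## 3 MINIMAX LOWER BOUNDS

Let $\mathfrak R_n(\mathsf d)$ be the minimax risk over $\mathcal B^s$ for the loss $\mathsf d$. The KL loss is $\mathrm{KL}(p_0\|\widehat p)$.

**Theorem 1 (Lower bounds).** *For all $s>0$ and $d\ge1$,*

$$\mathfrak R_n(\mathrm{TV})\gtrsim r_n,\qquad \mathfrak R_n(\mathrm{KL})\gtrsim r_n^2,\qquad \mathfrak R_n(W_1)\gtrsim\omega_n .$$

The TV bound is Theorem 1 of [A], and the KL bound follows from it by Pinsker's inequality. The same theorem gives the $W_1$ bound for $d\ge3$, but a smaller one for $d\le2$. Appendix A proves the $W_1$ bound in all dimensions.

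## 4 FROM SCORE ERROR TO DISTRIBUTION ERROR

### 4.1 The sampler and its linear response

Let $T\ge1$, and let $b$ be a measurable drift with $|b_t|\le Bt^{-1/2}$. The sampler runs from noise level $T$ down to $0$:

$$dY_{T-\tau}=b_{T-\tau}(Y_{T-\tau})\,d\tau+dW_\tau,\qquad Y_T\sim\mathrm{Unif}(\mathbb T^d).\tag{4}$$

The drift is bounded on each $[t,T]$ with $t>0$, and its bound is integrable at zero. Hence (4) has a unique weak solution, continuous up to level zero. Let $q_t$ be the law of $Y_t$, and set

$$\varepsilon_t=b_t-\boldsymbol s_t,\qquad \mathcal E(t)=\|\varepsilon_t\|^2_{L^2(p_t)}.$$

For a test function $\varphi$, define

$$v_t^\varphi=\frac{P_t(\varphi p_0)}{p_t},\qquad \mathcal L(\varphi)=\int_0^T\langle\varepsilon_t,\nabla v^\varphi_t\rangle_{L^2(p_t)}\,dt .$$

### 4.2 The reduction

**Theorem 2 (Score-to-distribution reduction).** *Suppose only that $\underline p\le p_0\le\overline p$. With constants depending on $(d,\underline p,\overline p,B)$,*

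$$\mathrm{KL}(p_0\|q_0)\le\overline pe^{-2T}+\tfrac12\int_0^T\mathcal E(t)\,dt,\tag{5}$$

$$\sup_{\mathrm{Lip}(\varphi)\le1}\Big|\int\varphi\,d(q_0-p_0)-\mathcal L(\varphi)\Big|\lesssim e^{-T}+\int_0^T\sqrt t\,\mathcal E(t)\,dt,\tag{6}$$

$$W_1(q_0,p_0)\lesssim e^{-T}+\int_0^T\sqrt{\mathcal E(t)}\,dt.\tag{7}$$

Inequality (5) is the usual Girsanov bound (Chen et al., 2023; Oko et al., 2023). The adjoint identity behind (6) is in Lemma 11 and Remark 2 of [A]; see also Mimikos-Stamatopoulos et al. (2024). The additional step is to compare $q_t$ with $p_t$ in Hellinger distance. This makes the remainder quadratic in the score error, with weight $\sqrt t$. The proof is in Appendix B.

## 5 NOISE-ADAPTED SPARSE GRIDS AND EXACT UPPER BOUNDS

### 5.1 The score class

Set

$$N=\Big(\frac n{(\log n)^{d-1}}\Big)^{\frac1{2s+1}},\qquad M=n^{\frac1{2s+1}},\qquad K=M^{1/d}.$$

The resolution $N$ balances TV and the resolution $M$ balances $W_1$. They satisfy

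$$N^{-s}=r_n,\qquad N\le M\le nr_n^2=N(\log n)^{d-1},\qquad M^{-2s}=\frac Mn,\qquad \frac{M^{-s}}K=n^{-\frac{s+1/d}{2s+1}}.$$

Throughout, $z=K\sqrt t$ and $u_k=\sqrt t\,|k|$. With $A=2(d+1)\big(d+\frac{d+1}s\big)$, define

$$\psi(u)=\min\big(u^{\frac1{2s+1}},u^{-A}\big),\qquad \mu_t=M\max\big(z^{\frac1{4s}},z^{\frac{d+1}s}\big),\qquad\lambda_t=\max(N,\mu_t),$$

$$\Lambda_t=\{0\}\cup\{k\ne0:\rho(k)\le\lambda_t\,\psi(u_k)\},\qquad m_t=|\Lambda_t|.\tag{8}$$

The factor $\psi$ keeps a frequency only near the noise level $|k|^{-2}$ at which it matters, which removes the extra logarithm in TV. The term $\mu_t$ raises the resolution at the noise levels that determine $W_1$.

The second half of the sample gives a pilot $\widetilde p$. It is the Fourier series with empirical coefficients on

$$\Gamma=\{k:\rho(k)\le N\}\cup\big\{k\neq0:\rho(k)\le M\min\big(1,(K/|k|)^{\frac1{4s}}\big)\big\}.$$

Let $w_t$ be $P_t\widetilde p$ truncated to $[\underline p/2,2\overline p]$. **If $s>1/2$, one may instead take $w_t\equiv1$ and omit the pilot.**

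Let $V_t$ be the space of real trigonometric polynomials with spectrum in $\Lambda_t$. The score class is the linear space

$$\mathcal S_t=\{F/w_t:F\in V_t^d\}.$$

### 5.2 Empirical denoising score matching

For $i\le n$, draw one $Z_i\sim\mathcal N(0,I_d)$ and use it at every level. Put $X_{i,t}=X_i+\sqrt tZ_i \bmod 1$ and $U_{i,t}=-Z_i/\sqrt t$. Denoising score matching (Vincent, 2011) computes

$$\widetilde{\boldsymbol s}_t\in\arg\min_{b\in\mathcal S_t}\frac1n\sum_{i=1}^n|b(X_{i,t})-U_{i,t}|^2 .$$

Let $\Phi_t$ be the orthonormal sine–cosine basis of $V_t$ divided by $w_t$, and let $\widehat\Sigma_t=n^{-1}\sum_i\Phi_t(X_{i,t})\Phi_t(X_{i,t})^\top$. If $\lambda_{\min}(\widehat\Sigma_t)\ge\gamma:=\underline p/(8\overline p^2)$, let $\widehat{\boldsymbol s}_t$ be the pointwise projection of $\widetilde{\boldsymbol s}_t$ onto the ball of radius $2C_0/\sqrt t$. Otherwise put $\widehat{\boldsymbol s}_t=0$.

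Take $T=\log n$ and $\underline t=n^{-\kappa}$ with $\kappa=2/\min(s,1)$. Any larger fixed $\kappa$ also works. Put $\widehat{\boldsymbol s}_t=0$ for $t<\underline t$. The estimator $\widehat{\mathsf P}$ is the law $q_0$ in (4) with $b=\widehat{\boldsymbol s}$.

### 5.3 Approximation and estimation across noise levels

Define

$$\beta(t)^2=\mathbb E\inf_{b\in\mathcal S_t}\|b-\boldsymbol s_t\|^2_{L^2(p_t)},\qquad g(z)=\min(z^{-1/2},z^{1/2-d}).$$

The next three lemmas are proved in Appendices C–E.

**Lemma 1 (Risk at one level).** *For $\underline t\le t\le T$, we have $\mathbb E\mathcal E(t)\lesssim\beta(t)^2+m_t/(nt)$.*

**Lemma 2 (Model size).** *We have $m_t\lesssim1+Mg(z)$, $m_t\lesssim M(\log n)^{d-1}$ and $\int_{\underline t}^Tm_t\,dt/t\lesssim nr_n^2$.*

**Lemma 3 (Approximation).** *With the pilot weight for any $s>0$, or with $w_t\equiv1$ for $s>1/2$,*

$$\int_0^\infty\beta(t)^2dt\lesssim r_n^2,\qquad\int_0^\infty\beta(t)\,dt\lesssim\omega_n.$$

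### 5.4 Upper bound and minimax optimality

**Theorem 3 (Exact rates for sparse-grid diffusion).** *For every $s>0$ and $d\ge1$, uniformly over $p_0\in\mathcal B^s$,*

$$\mathbb E\,\mathrm{KL}(p_0\|\widehat{\mathsf P})\lesssim r_n^2,\qquad \mathbb E\,\mathrm{TV}(\widehat{\mathsf P},p_0)\lesssim r_n,\qquad \mathbb E\,W_1(\widehat{\mathsf P},p_0)\lesssim\omega_n .$$

*Proof.* Below $\underline t$ the drift vanishes, so Parseval's identity gives

$$\int_0^{\underline t}\mathcal E\,dt\le\underline p^{-1}\sum_k|p_0[k]|^2\big(1-e^{-4\pi^2\underline t|k|^2}\big)\lesssim\underline t^{\min(s,1)}\le n^{-2}.$$

By (3), also $\int_0^{\underline t}\sqrt{\mathcal E}\,dt\lesssim n^{-1}$. The KL bound now follows from (5) and Lemmas 1–3. Pinsker's inequality gives the TV bound.

For $d\ge3$, the function $\sqrt g$ is integrable on $(0,\infty)$. Since $dt/\sqrt t=2\,dz/K$, inequality (7), Jensen's inequality and the three lemmas give

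$$\mathbb EW_1\lesssim\frac1n+\int_0^\infty\beta\,dt+\sqrt{\frac Tn}+\frac1K\sqrt{\frac Mn}\int_0^\infty\sqrt{g(z)}\,dz\lesssim\omega_n .$$

For $d\le2$ this calculation is too coarse, and Appendix F uses (6) instead. ∎

**Corollary 1 (Minimax optimality).** *We have $\mathfrak R_n(\mathrm{KL})\asymp r_n^2$, $\mathfrak R_n(\mathrm{TV})\asymp r_n$ and $\mathfrak R_n(W_1)\asymp\omega_n$. The sampler $\widehat{\mathsf P}$ attains all three.*

**Corollary 2 (Discretization and adaptation).**

*(a) Theorem 3 holds for the Euler scheme for (4) with any step $h\le\underline t^{6}$ dividing $T$. Thus polynomially many least-squares fits suffice.*

*(b) Suppose $s$ is only known to lie in $[s_0,s_1]\subset(0,\infty)$. Held-out selection at each noise level gives a continuous-time sampler with the same KL and TV rates for all $d$, and the same $W_1$ rate for $d\ge3$. The constants may depend on $s_0,s_1$.*

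Appendix G proves Corollary 2.

### 5.5 Why low smoothness needs data-dependent features

**Theorem 4 (Failure of fixed linear spaces).** *Let $d\ge2$ and $0<s<1/2$, and put*

$$\sigma=\frac{s}{d-2(d-1)s}<s.$$

*For all large $m$, for $t=m^{-2/d}$, and for every linear space $V\subset L^2(\mathbb T^d)$ of dimension at most $m$,*

$$\sup_{p_0\in\mathcal B^s}\ \inf_{v\in V}\ t\,\|\partial_1\log p_t-v\|^2_{L^2(p_t)}\gtrsim m^{-2\sigma}.$$

The weakest hypothesis in [A] is its condition on $A_s$ (equation (25) there). It requires the left side to be $O(2^{-2sL})$ for a sparse grid of dimension $m\asymp2^LL^{d-1}$. By Theorem 4 it cannot hold uniformly on the class, in any basis. The proof is in Appendix H.

## 6 DISCUSSION AND LIMITATIONS

**The threshold $s=1/2$.** The numerator $\nabla p_t$ of the score always inherits mixed smoothness. Dividing by $p_t$ multiplies oscillations in different coordinates, and below $s=1/2$ these products leave the sparse grid. A related phenomenon is the failure of Moser-type product inequalities in mixed spaces (Nguyen & Sickel, 2016). The weight $w_t$ performs the division approximately, so that the regression has to approximate little more than the numerator.

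**Scope.** The dimension is fixed and the density bounds are known. Our estimator differs from that of [A] in its Fourier index sets, its clipping and, for $s\le1/2$, its weight. Theorem 4 concerns score approximation and is not a lower bound on the output error of the sampler in [A]. We do not treat neural scores, vanishing densities, or adaptation in $W_1$ for $d\le2$.

## 7 CONCLUSION

On mixed-smooth classes, least-squares score matching loses only a constant factor against the best estimator in KL, TV and $W_1$. This holds at every smoothness level, provided the features follow the noise level and, in the rough regime, the data.

## REFERENCES

[A] Anonymous. Diffusion models break the curse of dimensionality for mixed-smooth Besov densities. Manuscript under review, 2026.

M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31, 2021.

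A. P. Calderón, A. Zygmund. Singular integrals and periodic functions. *Studia Math.* 14, 1954.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

Z. Dou, S. Kotekal, Z. Xu, H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032, 2024.

D. Dung, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

C. Fefferman, E. Stein. $H^p$ spaces of several variables. *Acta Math.* 129, 1972.

M. Griebel, S. Knapek. Optimized tensor-product approximation spaces. *Constr. Approx.* 16, 2000.

R. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2, 1968.

N. Mimikos-Stamatopoulos, B. Zhang, M. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. *NeurIPS*, 2024.

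B. Miyatake. Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205, 2026.

D. J. Newman. A simple proof of Wiener's $1/f$ theorem. *Proc. AMS* 48, 1975.

V. K. Nguyen, W. Sickel. Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness. arXiv:1608.03414, 2016.

J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50, 2022.

K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

A. Stéphanovitch, E. Aamari, C. Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794, 2025.

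J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 2011.

K. Zhang, C. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. arXiv:2402.15602, 2024.

# APPENDIX

## A THE WASSERSTEIN LOWER BOUND

Consider $p_\theta=1+\delta\sum_j\theta_j\phi_j$. Here the $\phi_j$ are orthonormal with mean zero, the $\theta_j$ are independent uniform signs, and $\delta=c/\sqrt n$ with $c$ small. We check below that $p_\theta\in\mathcal B^s$.

Given the data, draw $\theta'$ independently from the posterior. Every estimator $\widehat p$ then satisfies

$$\mathbb EW_1(p_\theta,p_{\theta'})\le2\,\mathbb EW_1(\widehat p,p_\theta).$$

Changing one sign changes the sample law by at most $8n\delta^2/\underline p$ in KL. For small $c$, every test of $\theta_j$ therefore errs with probability at least $1/4$. In particular, $\mathbb P(\theta_j\ne\theta_j')\ge1/4$.

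**The case $d\ge3$.** We use the standard bump construction (cf. Niles-Weed & Berthet, 2022). Fix $\phi\in C_c^\infty((0,1)^d)$ with mean zero and $\|\phi\|_2=1$. Let $J=\lfloor K\rfloor$ and $\phi_j=J^{d/2}\phi(J\cdot-j)$ for $j\in\{0,\dots,J-1\}^d$.

Then $\|p_\theta-1\|_\infty\to0$. By scaling and interpolation, $\|p_\theta-1\|_{H^{sd}}\lesssim\delta J^{sd+d/2}\le c$. Since $\rho(k)\le|k|^d$, we get $p_\theta\in\mathcal B^s$.

The test function $\sum_j(\theta_j-\theta_j')\phi_j$ is $O(J^{1+d/2})$-Lipschitz. It gives $\mathbb EW_1(p_\theta,p_{\theta'})\gtrsim\delta J^{d/2-1}\asymp\omega_n$.

**The case $d\le2$.** We use a comparison of second and fourth moments familiar from optimal matching (Ajtai et al., 1984; Bobkov & Ledoux, 2021). Take $\phi_k=\sqrt2\cos(2\pi k\cdot x)$ for $k\in\{1,\dots,J\}^d$, where $J=\lfloor n^{1/(2d(s+1))}\rfloor$. Both $\delta J^d$ and $\delta^2J^{d+2sd}$ tend to zero, so $p_\theta\in\mathcal B^s$.

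Put $h=p_\theta-p_{\theta'}$ and $F=\nabla\Delta^{-1}h$. Since $\delta^2\sum_k|k|^{-2}\asymp\omega_n^2$, we have $\mathbb E\|F\|_2^2\gtrsim\omega_n^2$. Khintchine's inequality, applied separately to $\theta$ and $\theta'$, gives $\mathbb E\|F\|_4^4\lesssim\omega_n^4$.

Moving mass along the geodesics of an optimal coupling yields a vector measure $\mathbf j$ with $\operatorname{div}\mathbf j=h$ and total mass at most $W:=W_1(p_\theta,p_{\theta'})$. Convolve it with a de la Vallée Poussin kernel that reproduces $h$. We may then assume that $\mathbf j$ is smooth with $\|\mathbf j\|_1\lesssim W$.

The periodic singular integral $\nabla\Delta^{-1}\operatorname{div}$ maps $L^1$ to weak $L^1$ (Calderón & Zygmund, 1954; Stein, 1970, Ch. II). Thus $|\{|F|>x\}|\lesssim W/x$. Splitting at height $\tau$ gives

$$\|F\|_2^2\lesssim\tau W+\tau^{-2}\|F\|_4^4 .$$

Take expectations, with $\tau$ a large constant multiple of $\omega_n$. This gives $\mathbb EW\gtrsim\omega_n$. ∎

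## B PROOF OF THEOREM 2

**Entropy.** We have $\mathrm{KL}(p_T\|1)\le\|p_T-1\|_2^2\le\overline pe^{-2T}$. The exact reverse process starts from $p_T$, has drift $\boldsymbol s$ and has marginals $p_t$. For $t>0$, Girsanov's theorem bounds the KL divergence between its path law on $[t,T]$ and that of (4) by

$$D(t):=\overline pe^{-2T}+\tfrac12\int_t^T\mathcal E .$$

Hence $\mathrm{KL}(p_t\|q_t)\le D(t)$. Lower semicontinuity as $t\downarrow0$ proves (5).

**Gradient bound.** Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and write $v_t=v^\varphi_t$. The density bounds give $|v_t-\varphi|\le C_0\sqrt t$. Differentiating the Gaussian kernel gives

$$\nabla v_t(y)=\frac{1}{\sqrt t\,p_t(y)}\,\mathbb E\Big[Z\,\big(\varphi(y+\sqrt tZ)-v_t(y)\big)\,p_0(y+\sqrt tZ)\Big].$$

The difference in parentheses is at most $\sqrt t(|Z|+C_0)$ in absolute value. By homogeneity,

$$\|\nabla v_t^\varphi\|_\infty\lesssim\mathrm{Lip}(\varphi).\tag{9}$$

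**Duality.** Both $p_t$ and $v_tp_t$ solve the heat equation, so $\partial_tv=\frac12\Delta v+\boldsymbol s\cdot\nabla v$. Apply Itô's formula to $v_t(Y_t)$ and let $t\downarrow0$. Since $\int v_Tp_T=\int\varphi p_0$,

$$\int\varphi\,d(q_0-p_0)=\int v_T(1-p_T)+\int_0^T\!\!\int\varepsilon_t\cdot\nabla v_t\,dq_t\,dt .$$

The first term is $O(e^{-T})$.

**Remainder.** Put $h=\sqrt{q_t}-\sqrt{p_t}$. Then $q_t-p_t=2\sqrt{p_t}\,h+h^2$ and $\int h^2\le D(t)$. Since $|\varepsilon_t|\lesssim t^{-1/2}$,

$$\int|\varepsilon_t|\,|q_t-p_t|\lesssim\sqrt{\mathcal E(t)D(t)}+\frac{D(t)}{\sqrt t}\lesssim\sqrt t\,\mathcal E(t)+\frac{D(t)}{\sqrt t}.$$

By Fubini's theorem,

$$\int_0^T\frac{D(t)}{\sqrt t}\,dt=2\overline p\sqrt Te^{-2T}+\int_0^T\sqrt t\,\mathcal E(t)\,dt.$$

Together with (9), this proves (6). Finally, $|\mathcal L(\varphi)|\lesssim\int_0^T\sqrt{\mathcal E}$ by (9), and $\sqrt t\,\mathcal E\lesssim\sqrt{\mathcal E}$. This proves (7). ∎

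## C LEAST SQUARES AT ONE NOISE LEVEL

Lemma 1 is a standard random-design bound (Cohen et al., 2013; [A], Lemma J.5). We prove it together with a first-order expansion needed for $d\le2$. Condition on the pilot and drop the index $t$ from $\Phi$, $m$ and the data.

**Noise.** Given the noised point $y$, the density of $Z$ is the Gaussian density times $p_0(y-\sqrt tZ)/p_t(y)$, a factor at most $\overline p/\underline p$. Hence $\xi_i=U_{i,t}-\boldsymbol s_t(X_{i,t})$ has conditional mean zero, and $\sqrt t\,\xi_i$ is conditionally sub-Gaussian with a uniform constant.

**Design.** We have $|\Phi|^2\lesssim m$, and $\Sigma=\int\Phi\Phi^\top p_t$ satisfies $2\gamma I\preceq\Sigma\preceq CI$. The centered summands of $\widehat\Sigma$ have norm $O(m/n)$ and total matrix variance $O(m/n)$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$\mathbb P(\|\widehat\Sigma-\Sigma\|>x)\le2m\exp\Big(-\frac{cnx^2}{m(1+x)}\Big).$$

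By Lemma 2, $m\le n^{1-c'}$ for some $c'>0$. Thus $\mathbb E\|\widehat\Sigma-\Sigma\|^2\lesssim m\log n/n$, and the event $\mathcal G=\{\widehat\Sigma\succeq\gamma I\}$ fails with probability $O(n^{-4})$.

**Proof of Lemma 1.** Let $\Pi$ be the $L^2(p_t)$ projection onto $\mathcal S_t$, and let $\mathbf r=\boldsymbol s_t-\Pi\boldsymbol s_t$. The matrices

$$a_1=\frac1n\sum_i\Phi(X_{i,t})\xi_i^\top,\qquad a_2=\frac1n\sum_i\Phi(X_{i,t})\mathbf r(X_{i,t})^\top$$

are averages of independent centered terms. Therefore

$$\mathbb E\|a_1\|_F^2\lesssim \frac m{nt},\qquad \mathbb E\|a_2\|_F^2\lesssim\frac mn\|\mathbf r\|^2_{L^2(p_t)}.$$

On $\mathcal G$, the normal equations give

$$\widetilde{\boldsymbol s}_t-\boldsymbol s_t=-\mathbf r+\big(\widehat\Sigma^{-1}(a_1+a_2)\big)^\top\Phi .\tag{10}$$

Averaging also over the pilot,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\widetilde{\boldsymbol s}_t-\boldsymbol s_t\|^2_{L^2(p_t)}\big]\lesssim\beta(t)^2+\frac m{nt}.\tag{11}$$

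Clipping cannot increase the error, and $\mathcal G^c$ contributes $O(n^{-4}/t)$. ∎

**Lemma 4 (First-order expansion).** *The field $\zeta_t=(\Sigma^{-1}a_1)^\top\Phi$ satisfies*

$$\mathbb E\|\widehat{\boldsymbol s}_t-\boldsymbol s_t-\zeta_t\|_{L^1(p_t)}\lesssim\beta(t)+\frac{m_t\sqrt{\log n}}{n\sqrt t}.$$

*For every deterministic vector field $F$, we have $\mathbb E|\langle\zeta_t,F\rangle_{L^2(p_t)}|^2\lesssim\|F\|_2^2/(nt)$.*

*Proof.* In (10), the terms containing $\mathbf r$ and $a_2$ contribute $O(\beta(t))$. Next, $\widehat\Sigma^{-1}-\Sigma^{-1}=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}$. By Cauchy–Schwarz, replacing $\widehat\Sigma^{-1}a_1$ with $\Sigma^{-1}a_1$ on $\mathcal G$ costs $O\big(\sqrt{m\log n/n}\,\sqrt{m/(nt)}\big)$.

Clipping moves a vector $y$ only if $|y-\boldsymbol s_t|\ge C_0/\sqrt t$, and then by at most $|y-\boldsymbol s_t|$. It therefore moves $y$ by at most $\sqrt t\,|y-\boldsymbol s_t|^2/C_0$. By (11) and $\sqrt t\,\beta(t)\le C_0$, clipping costs $O(\beta(t)+m/(n\sqrt t))$. The event $\mathcal G^c$ costs $O(n^{-2}t^{-1/2})$. This proves the first claim.

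For the second, note that $\langle\zeta_t,F\rangle_{L^2(p_t)}=n^{-1}\sum_i(\Pi F)(X_{i,t})\cdot\xi_i$ for real $F$, and that $\Pi$ is a contraction. ∎

## D COUNTING FREQUENCIES

For $0\le\theta<1$ and all $x>0$, the product form of $\rho$ gives

$$\sum_{0<|k|\le x}\rho(k)^{-\theta}\lesssim x^{d(1-\theta)}.\tag{12}$$

Summing over dyadic ranges of $u_k$ and using $t^{-d/2}=Mz^{-d}$, we obtain

$$\sum_{k\ne0}\rho(k)^{-\theta}\min(1,u_k^{-d-1})\lesssim M^{1-\theta}z^{-d(1-\theta)}.\tag{13}$$

We use three exponents:

$$\theta_0=\frac{d+1}A,\qquad\theta_1=1-\frac1{2d},\qquad\theta_2=\frac{8sd}{1+8sd}.$$

They satisfy $\theta_1,\theta_2\ge\theta_0$, $\ \theta_0\big(d+\frac{d+1}s\big)=\frac12$, and $c_*:=\frac{\theta_2}{4s}-d(1-\theta_2)>0$.

**Proof of Lemma 2.** Let $m_t'$ count the $k\ne0$ with $\rho(k)\le\mu_t\psi(u_k)$. For $\theta_0\le\theta<1$, inequality (13) gives

$$m_t'\le\sum_{k\ne0}\Big(\frac{\mu_t\psi(u_k)}{\rho(k)}\Big)^\theta\lesssim M\Big(\frac{\mu_t}M\Big)^\theta z^{-d(1-\theta)}.\tag{14}$$

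The same bound holds for $m_t-1$ with $\lambda_t$ in place of $\mu_t$.

If $z\ge1$, then $\lambda_t=\mu_t$, and $\theta=\theta_0$ gives $m_t-1=m_t'\lesssim Mz^{1/2-d}$. If $z\le1$, then $\lambda_t\le M$. In this case $\theta=\theta_1$ gives $m_t-1\lesssim Mz^{-1/2}$, and (1) gives $m_t\lesssim M(\log n)^{d-1}$. This proves the two pointwise claims.

For $z\le1$, taking $\theta=\theta_2$ in (14) gives $m_t'\lesssim Mz^{c_*}$. Hence $\int_0^\infty m'_t\,dt/t\lesssim M$.

Every other nonzero element of $\Lambda_t$ satisfies $\rho(k)\le N\psi(u_k)$. For fixed $k$, this holds on an interval of times whose $dt/t$-measure is $O(\log_+(N/\rho(k)))$. By (1),

$$\sum_k\log_+\frac N{\rho(k)}=\int_1^N\#\{\rho\le x\}\frac{dx}x\lesssim N(\log n)^{d-1}=nr_n^2.\tag{15}$$

The frequency $k=0$ contributes $O(\log n)$. ∎

**Lemma 5 (An inscribed ball).** *Let $\eta=d/(d+A)$. If $z\ge1$, then $\Lambda_t\supset\{k:u_k\le z^\eta\}$.*

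*Proof.* For $k\ne0$ we have $\rho(k)\le M(u_k/z)^d$, and $M\le\lambda_t$. If $u_k\le1$, then $(u_k/z)^d\le u_k^{1/(2s+1)}$. If $1\le u_k\le z^\eta$, then $(u_k/z)^d\le u_k^{-A}$. ∎

**Lemma 6 (Pilot error).** *The function $f=\widetilde p-p_0$ satisfies*

$$\mathbb E\|f\|_2^2\lesssim r_n^2,\qquad\mathbb E\|P_{t/2}f\|_2^2\lesssim\frac Mn\min(z^{-1/2},z^{-d})\,e^{-t}.$$

*Proof.* The set $\Gamma$ contains the ball $|k|\le K$, which has $O(M)$ points. By (12) with $\theta=\theta_2$, the second set defining $\Gamma$ has $O(M2^{-jc_*})$ points with $2^jK\le|k|<2^{j+1}K$. With (1), this gives $|\Gamma|\lesssim nr_n^2$. Each empirical coefficient has variance at most $1/n$, and the squared bias is at most $R^2N^{-2s}$. This proves the first claim.

For the second, $f[0]=0$, and $e^{-2\pi^2t|k|^2}\le e^{-t}e^{-u_k^2}$ for $k\ne0$. Since $\rho\le M$ on $\Gamma$, the variance part is at most

$$\frac{e^{-t}}n\sum_{k\ne0}\Big(\frac M{\rho(k)}\Big)^\theta e^{-u_k^2}.$$

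Apply (13) with $\theta=0$ and with $\theta=\theta_1$. For the bias part, $k\notin\Gamma$ implies $u_k>z$ and

$$\rho(k)^{-2s}\le M^{-2s}(u_k/z)^{1/2}\le M^{-2s}(u_k/z)^d.$$

Multiply by $R^2e^{-t}e^{-u_k^2}$ and take the supremum over $k$. ∎

## E APPROXIMATION OF THE SCORE

### E.1 A Fourier majorant for $s>1/2$

The next lemma is needed only when the pilot is omitted. Its proof adapts the low–high splitting in Newman's (1975) proof of Wiener's lemma.

**Lemma 7.** *Let $s>1/2$ and $\nu>0$. For each $p_0\in\mathcal B^s$ there is a sequence $a$ with $\|a\|_{(s)}\lesssim_\nu1$ such that $|(\log p_t)[k]|\le a_k(1+u_k)^{-\nu}$ for all $t>0$ and all $k$.*

*Proof.* For a family $f=(f_t)$, put $f^\sharp_k=\sup_{t>0}(1+u_k)^\nu|f_t[k]|$. The weight is submultiplicative, so $(f\tilde f)^\sharp\le f^\sharp*\tilde f^\sharp$. We use the standard algebra inequality $\|a*b\|_{(s)}\lesssim\|a\|_{(s)}\|b\|_{(s)}$, valid for $s>1/2$ ([A], Lemma J.2).

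*Step 1 (convolution powers).* We claim that for $a\ge0$ and $j\ge d$,

$$\|a^{*j}\|_{(s)}\lesssim j^{d(s+1)}\|a\|_{(s)}^d\|a\|_{\ell^1}^{j-d}.\tag{16}$$

Write $\langle x\rangle=\max(1,|x|)$. If $k=k^1+\dots+k^j$, then

$$\rho(k)^s\le j^{ds}\sum_\iota\prod_{r=1}^d\langle k_r^{\iota(r)}\rangle^s,$$

where $\iota$ ranges over the $j^d$ maps $\{1,\dots,d\}\to\{1,\dots,j\}$. Fix $\iota$. By symmetry, assume its range lies in $\{1,\dots,d\}$. Young's inequality removes the other $j-d$ factors at cost $\|a\|_{\ell^1}^{j-d}$. The remaining sequence is

$$k\longmapsto\sum_{k^1+\dots+k^d=k}\ \prod_{i=1}^d(\rho^sa)(k^i)\ \prod_{r=1}^d\prod_{i\ne\iota(r)}\langle k^i_r\rangle^{-s}.$$

By Cauchy–Schwarz, its square is at most $(\rho^{2s}a^2)^{*d}(k)\,\big(\sum_{x\in\mathbb Z}\langle x\rangle^{-2s}\big)^{d(d-1)}$. Summing over $k$ proves (16).

*Step 2 (splitting).* Write $p_t=\ell_t+h_t$, where $\ell_t$ contains the frequencies $|k|\le Q$. Then $h^\sharp_k\lesssim|p_0[k]|\mathbf 1_{|k|>Q}$, so $\|h^\sharp\|_{(s)}\lesssim1$. Since $\sum_k\rho(k)^{-2s}<\infty$, a fixed $Q$ ensures $\|h^\sharp\|_{\ell^1}\le\underline p/4$ throughout the class. In particular $\underline p/2\le\ell_t\le2\overline p$, and

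$$\log p_t=\log\ell_t-\sum_{j\ge1}\frac{(-h_t)^j\,\ell_t^{-j}}j .$$

Every derivative of $\ell_t$ of positive order is $O(e^{-t})$. Fix an integer $L>\nu+sd+d$. The derivatives of $\ell_t^{-j}$ of order $L$ are $O(j^L(2/\underline p)^je^{-t})$, so

$$\|(\ell^{-j})^\sharp\|_{(s)}\lesssim j^L(2/\underline p)^j .$$

Likewise $\|(\log\ell)^\sharp\|_{(s)}\lesssim1$. By (16) and the algebra inequality, the majorant of the $j$-th term of the series has norm $O(j^C2^{-j})$. Thus $a=(\log p)^\sharp$ has bounded norm. ∎

### E.2 An energy estimate

The following is a Carleson-type embedding (cf. Fefferman & Stein, 1972). We include a direct proof.

**Lemma 8.** *For real $f\in L^2$, we have $\int_0^\infty\!\int|\nabla p_t|^2(P_tf)^2\,dx\,dt\le16\,\overline p^2\|f\|_2^2$.*

*Proof.* Write $f_t=P_tf$. Integration by parts gives

$$\begin{aligned}-\frac d{dt}\int p_t^2f_t^2&=\int\Big(f_t^2|\nabla p_t|^2+4p_tf_t\nabla p_t\cdot\nabla f_t+p_t^2|\nabla f_t|^2\Big)\\&\ge\frac12\int f_t^2|\nabla p_t|^2-7\overline p^2\|\nabla f_t\|_2^2 .\end{aligned}$$

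Integrate in $t$ and use $\int_0^\infty\|\nabla f_t\|_2^2\,dt\le\|f\|_2^2$. ∎

### E.3 Proof of Lemma 3

Decompose $w_t\boldsymbol s_t=F_t+H_t$ as follows.

- With the pilot weight, take $F_t=\nabla p_t$ and $H_t=(w_t-p_t)\boldsymbol s_t$.
- With $w_t\equiv1$, take $F_t=\boldsymbol s_t$ and $H_t=0$.

Let $\nu=sA+2$. In both cases,

$$|F_t[k]|\le|k|\,a_k(1+u_k)^{-\nu}\quad\text{with}\quad\|a\|_{(s)}\lesssim1.$$

This is immediate in the first case and is Lemma 7 in the second. Since $w_t$ and $p_t$ are bounded above and below,

$$\beta(t)^2\lesssim\operatorname{dist}(F_t,V_t^d)^2+\mathbb E\operatorname{dist}(H_t,V_t^d)^2,$$

where distances are in $L^2(dx)$.

**The term $F_t$.** Outside $\Lambda_t$ we have $\rho(k)>\lambda_t\psi(u_k)$. Also $u^2(1+u)^{-2\nu}\psi(u)^{-2s}\le\min(u,1/u)$. Therefore

$$\operatorname{dist}(F_t,V_t^d)^2\le\frac{\lambda_t^{-2s}}t\sum_{k\neq0}\rho(k)^{2s}a_k^2\min(u_k,u_k^{-1}).$$

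Since $\lambda_t\ge N$ and $\int_0^\infty\min(u_k,u_k^{-1})\,dt/t=4$, the time integral is $O(r_n^2)$. Since $\lambda_t\ge\mu_t$,

$$\int_0^\infty\operatorname{dist}(F_t,V_t^d)\,dt\lesssim\frac{M^{-s}}K\int_0^\infty\min(z^{-1/4},z^{-d-1})\,dz\lesssim\omega_n .$$

**The term $H_t$.** Let $f=\widetilde p-p_0$. Truncation gives $|w_t-p_t|\le|P_tf|$. Lemmas 8 and 6 then yield $\mathbb E\int_0^\infty\|H_t\|_2^2\,dt\lesssim r_n^2$, which completes the first claim.

Wherever truncation is active, $|P_tf|\ge\underline p/2$. Hence, almost everywhere,

$$|\nabla(w_t-p_t)|\le|\nabla P_tf|+(2/\underline p)\,|\nabla p_t|\,|P_tf|.$$

By (2) and (3), $\|H_t\|_2+\sqrt t\,\|\nabla H_t\|_2\lesssim t^{-1/2}\|P_{t/2}f\|_2$. For $z\ge1$, Lemma 5 and Parseval's identity give $\operatorname{dist}(H_t,V_t^d)\le z^{-\eta}\sqrt t\,\|\nabla H_t\|_2$. With Lemma 6, for all $t>0$,

$$\big(\mathbb E\operatorname{dist}(H_t,V_t^d)^2\big)^{1/2}\lesssim\sqrt{\frac M{nt}}\ \min(z^{-1/4},z^{-d/2})\,\min(1,z^{-\eta})\,e^{-t/2}.$$

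For $d\ge2$, the time integral is $O(M^{-s}/K)$, because $d/2+\eta>1$. For $d=1$ we have $M=K$, so the integrand is at most $n^{-1/2}t^{-3/4}e^{-t/2}$. In both cases the integral is $O(\omega_n)$. ∎

## F THE WASSERSTEIN UPPER BOUND FOR $d\le2$

Put $S(\varphi)=\int_{\underline t}^T\int\zeta_t\cdot\nabla v_t^\varphi\,p_t\,dx\,dt$. Combine (6) and (9) with Lemmas 1 and 4, and use $\sqrt t\,\beta^2\lesssim\beta$. This gives

$$\mathbb EW_1\lesssim\frac1n+\int_0^\infty\beta\,dt+\frac{\sqrt{\log n}}n\int_0^T\frac{m_t}{\sqrt t}\,dt+\mathbb E\sup_{\mathrm{Lip}(\varphi)\le1}|S(\varphi)|.\tag{17}$$

The second term is $O(\omega_n)$ by Lemma 3. By Lemma 2,

$$\int_0^T\frac{m_t}{\sqrt t}\,dt\lesssim\sqrt T+\frac MK\int_0^{K\sqrt T}g(z)\,dz\lesssim\sqrt{MT}.$$

Here we used $K=M$ and $g=z^{-1/2}$ for $d=1$, and $K=\sqrt M$ and $g\in L^1$ for $d=2$. The third term of (17) is thus $O(\sqrt M\log n/n)=o(n^{-1/2})$.

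It remains to bound the last term. The functional $S$ is continuous on $L^2$ and vanishes on constants. A 1-Lipschitz function has $\sum_k|k|^2|\varphi[k]|^2\le1$. Hence

$$\mathbb E\sup_{\mathrm{Lip}(\varphi)\le1}|S(\varphi)|^2\le\sum_{k\ne0}\frac{\mathbb E|S(e_k)|^2}{|k|^2}\lesssim\frac1n\sum_{k\ne0}\frac{I_k^2}{|k|^2},\qquad I_k=\int_{\underline t}^T\frac{\|\nabla v_t^{e_k}\|_2}{\sqrt t}\,dt.$$

The second step uses Minkowski's inequality and Lemma 4, so no independence between noise levels is needed.

We have $\nabla v_t^{e_k}=\big(\nabla P_t(e_kp_0)-\boldsymbol s_tP_t(e_kp_0)\big)/p_t$. By (2) and (3),

$$\|\nabla v_t^{e_k}\|_2\lesssim t^{-1/2}e^{-t}\|P_{t/2}(e_kp_0)\|_2\lesssim t^{-1/2}e^{-t}\big(e^{-t|k|^2}+|k|^{-s}\big).\tag{18}$$

For the last step, split $\sum_le^{-2\pi^2t|l|^2}|p_0[l-k]|^2$ at $|l|=|k|/2$. Above this threshold the Gaussian factor is at most $e^{-2t|k|^2}$. Below it, $\rho(l-k)\gtrsim|k|$.

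Use (9) for $t\le|k|^{-2}$ and (18) for larger $t$. This gives

$$I_k\lesssim1+|k|^{-s}(1+\log|k|)\lesssim1 .$$

If $|k|\ge1/\underline t$, then (18) alone gives $I_k\lesssim|k|^{-s}(1+\log|k|)$. Therefore $\sum_{k\ne0}I_k^2/|k|^2$ is $O(1)$ for $d=1$ and $O(\log n)$ for $d=2$. The last term of (17) is $O(\omega_n)$, which completes the proof of Theorem 3. ∎

## G DISCRETIZATION AND ADAPTATION

**Proof of Corollary 2(a).** Let $t^+=h\lceil t/h\rceil$. The Euler scheme is (4) with drift $\widehat{\boldsymbol s}_{t^+}(Y_{t^+})$. Appendix B applies with

$$\varepsilon_t=\widehat{\boldsymbol s}_{t^+}(Y_{t^+})-\boldsymbol s_t(Y_t).$$

The only changes are to use the path laws on $[t,T]$ in the Hellinger step, and to compute $\mathcal E$ and $\mathcal L$ under the exact reverse law.

Times with $t^+<\underline t$ are treated as before. For the other times, $t\ge\underline t/2$ and $t^+\le2t$. In this range, (2) shows that $\boldsymbol s$ and $\nabla v^\varphi$ are $O(\underline t^{-1/2})$ and are $O(\underline t^{-3/2})$-Lipschitz in $(t,x)$, uniformly over 1-Lipschitz $\varphi$. Under the exact law, $\mathbb E\operatorname{dist}(Y_t,Y_{t^+})^2\le dh$. So replacing $t$ by $t^+$ changes $\mathcal E(t)$ and the integrand of $\mathcal L$ by $O(\sqrt h\,\underline t^{-2})=O(n^{-2})$, which is negligible.

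It remains to bound the earlier integrals with their integrands evaluated at $t^+$. Each explicit majorant $G$ that we integrated is built from powers and decreasing exponentials, and satisfies $G(t^+)\lesssim G(t)$. Two estimates are not of this form.

- In (15), each nonempty time interval gains at most $\log2$ in $dt/t$-measure. By (1), the total cost is $O(nr_n^2)$.
- The time integrand in Lemma 8 has derivative $O(t^{-2}\|f\|_2^2)$. Its integral therefore changes by $O(Th\,\underline t^{-2}\|f\|_2^2)=O(\|f\|_2^2)$.

All the bounds are preserved. ∎

**Proof of Corollary 2(b).** Reserve a third subsample of size $n$. Take $\kappa=2/\min(s_0,1)$, and fit the pilot-weighted estimator for each $s'$ in a grid on $[s_0,s_1]$ that starts at $s_0$ and has spacing $1/\log n$. At each level, select the candidate with the smallest denoising loss on the reserved sample.

Condition on the candidates $b_j$, and let $\mathcal E_j$ be their risks. For one reserved observation, the variable

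$$D_j=t\big(|b_j(X_t)-U_t|^2-|\boldsymbol s_t(X_t)-U_t|^2\big)$$

has mean $t\mathcal E_j$. Since $\sqrt t\,b_j$ is bounded and $\sqrt t\,\xi$ is conditionally sub-Gaussian, $\mathbb E|D_j|^l\le l!\,C^l\,t\mathcal E_j$ for $l\ge2$. By Bernstein's inequality, the sample mean of $D_j$ is within $t\mathcal E_j/2+Cx/n$ of its expectation with probability at least $1-2e^{-x}$. A union bound over the $O(\log n)$ candidates and integration in $x$ give

$$\mathbb E\,\mathcal E_{\rm selected}(t)\le3\min_j\mathbb E\,\mathcal E_j(t)+\frac{C\log\log n}{nt}.$$

Compare with a grid point $s'\in[s-1/\log n,s]$. Then $\mathcal B^s\subset\mathcal B^{s'}$, and the rates for $s$ and $s'$ agree up to constants. With the pilot weight, the constants in Lemmas 1–3 are bounded on $[s_0,s_1]$, because all exponents in their proofs depend continuously on $s$.

The extra term adds $O(\log^2n/n)=o(r_n^2)$ to (5). It adds $O(\log n/\sqrt n)$ to (7), which is $o(\omega_n)$ for $d\ge3$. ∎

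## H PROOF OF THEOREM 4

**The densities.** Let $B=\lceil(2m)^{1/d}\rceil$, $J=B^{2\sigma}$ and $I=\{B,\dots,2B-1\}^d$. Then $tB^2\asymp1$ and $J=o(B)$. Fix a nonzero smooth $\chi_0$ with $0\le\chi_0\le1$, supported in $[-\frac1{8d},\frac1{8d}]^d$. Let $\chi(x)=\chi_0(Jx)$ on $[-\frac12,\frac12)^d$.

For $l\in I$, put $f_r=\chi\,e^{2\pi il_rx_r}$. Shifting the $r$-th coordinate of $k$ by $l_r$ gives a frequency with $\rho\lesssim BJ^{d-1}(1+|k|/J)^d$. Since $J^d\chi[k]$ decays rapidly in $|k|/J$,

$$\|f_r[\cdot]\|_{(s)}^2\lesssim J^{-d}(BJ^{d-1})^{2s}=1.$$

Fix a small constant $a>0$. For all phases $\vartheta\in[0,2\pi)^d$, the density proportional to

$$1+a\sum_{r=1}^d\operatorname{Re}(e^{i\vartheta_r}f_r)$$

lies in $\mathcal B^s$, and so do all its translates. The normalization does not affect the score.

**Extracting the interaction.** Let $y_r=P_tf_r$. Average over independent uniform phases:

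$$\Xi_l=\mathbb E_\vartheta\Big[e^{-i\sum_r\vartheta_r}\log\Big(1+a\sum_r\operatorname{Re}(e^{i\vartheta_r}y_r)\Big)\Big].$$

For one phase and a smooth function $G$, integration by parts gives

$$\mathbb E\big[e^{-i\vartheta}G(\operatorname{Re}(e^{i\vartheta}y))\big]=y\,\mathbb E\big[\sin^2\vartheta\;G'(|y|\cos\vartheta)\big].$$

Apply this in each phase. Near $1$, the $d$-th derivative of the logarithm has sign $(-1)^{d-1}$ and is bounded away from zero. Hence

$$\Xi_l=(-1)^{d-1}Q\prod_ry_r$$

for a real function $Q$ with $0<c\le Q\le C$.

Next, $e^{-2\pi il_rx_r}y_r(x)=\mathbb E[\chi(x+\sqrt tZ)e^{2\pi il_r\sqrt tZ_r}]$. With $c_r=e^{-2\pi^2tl_r^2}\asymp1$, this function differs from $c_r\chi$ by $O(\sqrt t\,\|\nabla\chi\|_{L^d})=O(1/B)$ in $L^d$. Both functions have $L^d$ norm $O(1/J)$. By Hölder's inequality,

$$\Big\|\bar e_l\prod_ry_r-\chi^d\prod_rc_r\Big\|_1\lesssim B^{-1}J^{1-d}=o(J^{-d}).$$

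If $|k-l|_\infty\le J$, then $\operatorname{Re}e_{l-k}\ge1/2$ on the support of $\chi$. Since $\int\chi^d\asymp J^{-d}$,

$$|\Xi_l[k]|\gtrsim J^{-d}\qquad\text{for }|k-l|_\infty\le J.\tag{19}$$

**Averaging.** We finish with the translation-averaging method for widths (Ismagilov, 1968). Let

$$D_*=\sup_{p_0\in\mathcal B^s}\operatorname{dist}_{L^2}(\partial_1\log p_t,V),$$

and let $\Pi$ be the orthogonal projection onto the complexification of $V$. Distance to a subspace is a seminorm, so every translate of $\partial_1\Xi_l$ lies within $D_*$ of that space. Averaging the squared distance over translations gives

$$D_*^2\ge\sum_k4\pi^2k_1^2\,|\Xi_l[k]|^2\,\|(\mathrm{Id}-\Pi)e_k\|_2^2 .$$

Now average over $l\in I$. Each $k\in I$ satisfies $|k-l|_\infty\le J$ for at least $cJ^d$ values of $l$. Also $\sum_k\|\Pi e_k\|_2^2\le m\le B^d/2$. By (19),

$$D_*^2\gtrsim B^2J^{-2d}\,\frac{J^d}{B^d}\,(B^d-m)\gtrsim B^2J^{-d}\asymp t^{-1}m^{-2\sigma}.$$

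Since $p_t\ge\underline p$, the same bound holds in $L^2(p_t)$. ∎
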